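# Differentiable Stability of State-Constrained Elliptic Control Problems for Almost All Targets Above a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the stationary points of a semilinear elliptic tracking problem depend on the target and on a pointwise upper bound for the state. The dimension is two or three, and the control is distributed, unconstrained and has a quadratic cost. Nothing is assumed about the geometry of the active set. We do assume that the target is continuous and exceeds an explicit threshold at the active points where the Hessian of the state vanishes. Under this hypothesis, a stationary point lies on a locally unique Lipschitz branch, strictly differentiable at the given data, if and only if strict complementarity holds and an explicit bilinear form is nondegenerate. For almost every target above the threshold, both conditions hold at every stationary point. Near such a point the penalized problems have exactly one stationary point, and their sensitivities converge to the exact one. For a linear equation and a fixed target, the optimal cost is twice differentiable at all but countably many of the bounds for which the hypothesis holds.

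## 1 Introduction

This paper deals with a tracking problem for a semilinear elliptic equation under the constraint $y\le\delta$. The problem is not convex, it may have several stationary points, and its multipliers are measures. We ask whether the stationary points move differentiably with the data, as they do in a generic smooth nonlinear program.

Bonnans and Casas [5] used the monotonicity of the optimal cost in $\delta$ to show that it is continuous outside a countable set and differentiable almost everywhere. This gave them qualified optimality conditions and convergent approximations for almost every bound. Their stability concepts concern the optimal cost and are of first order. The analysis of Newton and continuation methods rests on a stronger property, Robinson's strong regularity [22]. In finite dimension, the nondegeneracy that implies it is generic for smooth programs [24] and for semialgebraic ones [13]. Those proofs need finitely many constraints or a stratification of the feasible set.

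For state constraints, the available results depend on hypotheses about the unknown solution. Lipschitz stability [15] and local uniqueness for penalized problems [16] are proved under second-order sufficient conditions; see also [9]. Global uniqueness is known when the adjoint state is small [2]. Differentiability is known for ordinary differential equations with finitely many junction points [6], and for plates under additional assumptions on the contact set [21]. The abstract theory of [10], [11] requires the curvature of the feasible set, whose computation for pointwise state constraints is left open in [10]. Smoothness of the active set, as in [4], cannot be taken for granted, since the free boundary of the underlying fourth-order problem is only partly understood [3], [8].

We prove a second-order counterpart of the principle of Bonnans and Casas, for problems without control constraints and under a sign condition (H) on the target. For the Poisson equation, (H) holds whenever the target lies above the bound. Under (H), we characterize the stationary points that are strongly regular and strictly differentiable in the data (Theorem 1). For almost every target, all the stationary points satisfying (H) are of this kind (Theorem 2). For a linear equation the target need not be perturbed, and only countably many of the bounds satisfying (H) are exceptional (Theorem 3).

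Almost everywhere differentiability of Lipschitz maps, as in [20], would not be enough. A Lipschitz function on the line can have derivative $\pm1$ almost everywhere and be injective on no interval. We must control difference quotients between two *moving* points, although their active sets are unknown. Every limit of such quotients satisfies a linear equation against the test functions $\Psi\cdot\nabla y$, which deform the domain, and against those that vanish near the active set. The main step is to show that these test functions span a dense subspace. The equation contains a curvature term of the kind familiar from semi-infinite programming [7], [17].

Section 2 sets the problem, and Section 3 introduces the stability concepts and states the main results. Section 4 studies the active set, and Section 5 linearizes the optimality system. Section 6 proves that almost all problems are stable. Section 7 applies the results to the penalization of the constraint.

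## 2 Setting of the control problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be open, bounded and convex. Let $\phi\in C^3(\mathbb R)$ be nondecreasing with $\phi(0)=0$. Given $\nu>0$, $\delta>0$ and $y_d\in L^2(\Omega)$, consider

$$
(P_\delta)\quad\begin{cases}\text{minimize }\ \frac12\|y-y_d\|^2+\frac\nu2\|u\|^2\\ \text{subject to }\ -\Delta y+\phi(y)=u\text{ in }\Omega,\quad y=0\text{ on }\partial\Omega,\quad y\le\delta\text{ in }\Omega.\end{cases}
$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2=L^2(\Omega)$. Put $X=H^2(\Omega)\cap H_0^1(\Omega)$, with $\|z\|_X=\|\Delta z\|$. Then $X\subset C^{0,1/2}(\overline\Omega)$, and the inclusion $L^2\subset X^*$ is compact and dense.

The state equation is a $C^1$ diffeomorphism between $u\in L^2$ and $y\in X$. We therefore write the cost as a function $J(y)$. Every statement about states in $X$ is also one about controls in $L^2$. Since $y=0$ is feasible, the direct method gives a solution of $(P_\delta)$.

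Integration by parts yields

$$
J'(y)\zeta=a(y,\zeta)+(N(y)-y_d,\zeta),\qquad a(y,\zeta)=\nu(\Delta y,\Delta\zeta),
$$

$$
N(y)=y+\nu\big[\phi(y)\phi'(y)-2\phi'(y)\Delta y-\phi''(y)|\nabla y|^2\big].
$$

The map $N:X\to L^2$ is of class $C^1$ and Lipschitz on bounded sets.

A feasible $y$ is *stationary* if $J'(y)+\mu=0$ for a nonnegative measure $\mu$ supported in $\{y=\delta\}$. This is the qualified optimality system, with adjoint state $-\nu u$. Every local solution is stationary. For $\gamma>0$, we denote by $(P_{\delta,\gamma})$ the unconstrained minimization of $J(y)+\frac1{2\gamma}\|(y-\delta)^+\|^2$. Its stationary points satisfy the same equation with $\mu=\gamma^{-1}(y-\delta)^+$. We set $(P_{\delta,0})=(P_\delta)$.

We shall use an auxiliary convex problem. For $g\in L^2$ and $\gamma>0$, let $\mathcal P_\gamma g$ minimize

$$
\tfrac12a(y,y)-(g,y)+\tfrac1{2\gamma}\|(y-\delta)^+\|^2 .
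$$

Let $\mathcal Pg=\mathcal P_0g$ minimize the first two terms subject to $y\le\delta$. In both cases

$$
a(y,\zeta)+\int\zeta\,d\mu=(g,\zeta)\qquad\forall\zeta\in X, \tag{1}
$$

with $\mu$ as above. By monotonicity, two solutions with the same $\gamma$ satisfy

$$
a(y'-y,y'-y)\le(g'-g,y'-y). \tag{2}
$$

Hence $\mathcal P_\gamma$ is Lipschitz from the norm of $X^*$ to $X$, uniformly in $\gamma$. The stationary points of $(P_{\delta,\gamma})$ are exactly the functions $y=\mathcal P_\gamma g$ such that

$$
\mathcal G_\gamma(g):=g+N(\mathcal P_\gamma g)=y_d. \tag{3}
$$

We write $\mathcal G=\mathcal G_0$. Showing the bound as a superscript, we also have

$$
\mathcal P^{\delta}g=\delta\,\mathcal P^{1}(g/\delta). \tag{4}
$$

**Proposition 1**

*(a) Let $g_j\rightharpoonup g$ in $L^2$ and $\gamma_j\to0$, $\gamma_j\ge0$. Then $y_j=\mathcal P_{\gamma_j}g_j\to y=\mathcal Pg$ in $X$, $\mu_j\to\mu$ weakly-$\star$, and $\int(y_j-\delta)\,d\mu_j\to0$. Every neighborhood of $\{y=\delta\}$ contains $\operatorname{supp}\mu_j$ for large $j$.*

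*(b) A bounded sequence of stationary points, for convergent data with positive limit bound and $\gamma_j\to0$, has a subsequence converging in $X$ to a stationary point of the limit problem.*

*(c) If the solution is unique and Lipschitz on an open set of data $(\delta,y_d)$, then the optimal cost is locally $C^{1,1}$ there. Its derivative in $\delta$ is $-\mu(\Omega)=J'(y)\chi$, for any $\chi\in C_c^\infty(\Omega)$ equal to one near the active set.*

*Proof.* (a) Compare the cost of $y_j$ with that of $y$. The sequence is bounded, and its weak limits are feasible and optimal. The norms then converge and the penalty tends to zero. The rest follows from uniform convergence and (1).

(b) This follows from (a), applied to $g=y_d-N(y)$, and from scaling in $\delta$.

(c) For two sets of data at distance $\rho$, the optimal costs differ by

$$
-(\delta'-\delta)\mu(\Omega)+(y_d-y,y_d'-y_d)+\int(\delta'-y')\,d\mu+O(\rho^2).
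$$

The integral lies between $0$ and $\langle\mu'-\mu,\,y'-y-(\delta'-\delta)\chi\rangle=O(\rho^2)$. ■

## 3 Differentiable stability

A map $f$ is *strictly differentiable* at $d$ if

$$
f(d')-f(d'')=f'(d)(d'-d'')+o(\|d'-d''\|)\quad\text{as }d',d''\to d .
$$

**Definition 1** *A stationary point $\bar y$ is strongly regular if it has a neighborhood in $X$ that contains exactly one stationary point for all data near $(\delta,y_d)$ in $\mathbb R\times L^2$, and this point is a Lipschitz function of the data. It is differentiably stable if, in addition, this function is strictly differentiable at $(\delta,y_d)$.*

Let $\bar y$ be stationary, with multiplier $\bar\mu$. We shall see that $D^2\bar y$ is defined at every point of $\Omega$, and that $\bar\mu$ does not charge sets of zero capacity. Put

$$
F=\{\bar y=\delta\},\qquad S=\operatorname{supp}\bar\mu,\qquad Z=\{x\in F:D^2\bar y(x)=0\}.
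$$

On $F$ we have $-\Delta\bar y=\bar u-\phi(\delta)\ge0$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define

$$
q(z,\zeta)=\int\frac{\nabla z\cdot\nabla\zeta}{-\Delta\bar y}\,d\bar\mu,\qquad Q=J''(\bar y)+q,
$$

$$
\mathcal H=\{z\in X:\ z=0\text{ on }S,\ q(z,z)<\infty\}.
$$

By Fatou's lemma, $\mathcal H$ is a Hilbert space for $b=a+q$. We call $Q$ *nondegenerate* if no nonzero $z\in\mathcal H$ satisfies $Q(z,\zeta)=0$ for all $\zeta\in\mathcal H$.

Our hypothesis is

**(H)** $\ y_d\in C(\overline\Omega)$, and $y_d>\delta^*:=\delta+\nu\phi(\delta)\phi'(\delta)$ on $Z$.

In the interior of $F$ we have $\bar\mu=(y_d-\delta^*)\,dx$, so the weak inequality is automatic there. Condition (H) holds at every stationary point if the target belongs to

$$
\mathcal T=\{y_d\in C(\overline\Omega):\ y_d>\delta^*\text{ in }\overline\Omega\}.
$$

**Theorem 1** *Let $\bar y$ be a stationary point satisfying* (H). *Then $\bar y$ is differentiably stable if and only if $F=S$ and $Q$ is nondegenerate. In that case, the derivative in the direction $(s,e)\in\mathbb R\times L^2$ is the unique $z\in X$ such that*

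$$
z=s\text{ on }F,\qquad q(z,z)<\infty,\qquad Q(z,\zeta)=(e,\zeta)\quad\forall\zeta\in\mathcal H. \tag{5}
$$

Consider random targets $y_d=y_0+\sum_i\xi_ie_i$ of the following kind. The functions $y_0,e_i$ belong to $C(\overline\Omega)$, and the $e_i$ are linearly independent with dense span in $L^2$. The $\xi_i$ are independent and have densities, and the series converges uniformly almost surely. A property holds for *almost every target* if it has probability one for every such series. This includes the nondegenerate Gaussian measures on $C(\overline\Omega)$, and arbitrarily small smooth perturbations of any $y_0$.

**Theorem 2** *Fix $\delta>0$. For almost every target, $(P_\delta)$ has a unique solution, every stationary point satisfies $F=S$, and every stationary point satisfying* (H) *is differentiably stable.*

**Corollary 1** *Fix $\delta>0$.*

*(a) The targets for which the solution is unique and strongly regular form an open dense subset of $\mathcal T$, which contains almost every element of $\mathcal T$. Near each of them the optimal cost is $C^{1,1}$ in $(\delta,y_d)$. For almost every target in $\mathcal T$, its second derivative in $\delta$ exists and equals $Q(z,z)$, where $z$ solves (5) with $(s,e)=(1,0)$.*

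*(b) Suppose that $t\phi(t)$ is convex, as for $\phi(t)=t^3$. Then the targets with an odd, finite number of stationary points, all strongly regular, form an open dense subset of $\mathcal T$ containing almost every element of $\mathcal T$.*

**Theorem 3** *Let $\phi(t)=a_0t$ with $a_0\ge0$, and let $y_d\in C(\overline\Omega)$. Denote by $y_\delta$ the solution and by $V(\delta)$ the optimal cost. Let $I$ be the set of bounds at which $y_\delta$ satisfies* (H). *At every $\delta\in I$, the maps $\delta\mapsto y_\delta\in X$ and $V'$ have derivatives on the left and on the right. Except for countably many $\delta\in I$, both are strictly differentiable, and*

$$
V''(\delta)=\min\{Q(z,z):\ z\in X,\ z=1\text{ on }S\}.
$$

The set $I$ contains every $\delta>0$ with $(1+\nu a_0^2)\delta<\min y_d$.

## 4 Structure of the active set

The purpose of this section is the density result of Lemma 5. Fix $g\in L^2$, and put $y=\mathcal Pg$ and $w=\delta-y$. We use $F,S,Z,q,b,\mathcal H$ for this solution. After dividing $g$ and $\mu$ by $\nu$ we may take $\nu=1$, so that

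$$
w\ge0,\qquad\Delta^2w=\mu-g,\qquad w=0\text{ on }S.
$$

A set is *polar* if its $H^1$ capacity is zero, and "q.e." means outside a polar set. Functions in $H^1$ are identified with the limits of their averages over balls. We use four facts from potential theory.

**(P1)** If $\lambda$ is a finite nonnegative measure, then $\int_0^1s^{1-n}\lambda(B_s(x))\,ds<\infty$ for q.e. $x$; see [1].

**(P2)** A function $z\in H^2_{loc}$ is differentiable q.e., with gradient $\nabla z(x)$. Indeed, the averages of $\nabla z$ converge q.e. The Sobolev–Poincaré inequality bounds the affine remainder on $B_r(x)$ by $Cr^{2-n/2}\|D^2z\|_{L^2(B_r(x))}$, which is $o(r)$ q.e. by (P1).

**(P3)** If $z_1,z_2\in H^2_{loc}$ vanish on a set $E$, their gradients are linearly dependent q.e. on $E$. Indeed, consider a point of $E$ where both are differentiable with independent gradients. If $n=2$, it is isolated in $E$. If $n=3$, then near it $E$ lies in arbitrarily thin cones around a line. Such points form a countable set, respectively lie on countably many Lipschitz curves [18, Chapter 15]. These sets are polar.

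**(P4)** (Hedberg's theorem [1, Theorem 9.1.3].) Let $L$ be closed, and let $z\in H^2(\mathbb R^n)$ satisfy $z=0$ on $L$ and $\nabla z=0$ q.e. on $L$. For every $\epsilon>0$ and every compact $K$ disjoint from $L$, there is $\eta\in C_c^\infty(\mathbb R^n\setminus L)$ with $0\le\eta\le1$, $\eta=1$ on $K$ and $\|z-\eta z\|_{H^2}<\epsilon$.

Let $\Gamma$ be the fundamental solution of $\Delta^2$, and let $k$ be the following kernel:

$$
\Gamma=-\frac{|x|}{8\pi},\quad k=\frac1{|x|}\quad(n=3);\qquad\Gamma=\frac{|x|^2\log|x|}{8\pi},\quad k=\log\frac1{|x|}\quad(n=2).
$$

Put $M=-D^2\Gamma$ and $\rho_0=e^{-3}$. Direct computation gives, for $0<|x|\le\rho_0$ and every subspace $\Pi$ of dimension $n-1$,

$$
0\le M(x)\le Ck(x)I,\qquad\operatorname{tr}_\Pi M(x)\ge c\,k(x). \tag{6}
$$

Suppose that $m\ge0$ is a measure, that $x$ and $\operatorname{supp}m$ lie in a set of diameter at most $\rho_0$, and that $x^*$ is a point of $\operatorname{supp}m$ nearest to $x$. Since $|x^*-\xi|\le2|x-\xi|$ on the support,

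$$
k*m(x)\le2\,k*m(x^*). \tag{7}
$$

The first two lemmas are essentially due to Frehse [14] and to Caffarelli and Friedman [8]. We prove the versions that we need.

**Lemma 1** *The averages of $D^2w$ converge at every point, and $D^2w\ge0$ on $F$. If $B_{2r}\subset\Omega$, then*

$$
\sup_{B_r}|D^2w|\le C\Big(r^{-2-n}\int_{B_{2r}}w+r^{2-n/2}\|g\|_{L^2(B_{2r})}\Big). \tag{8}
$$

*Proof.* By scaling, take $r=\rho_0/4$, and call $\Lambda$ the expression in parentheses. Let $m$ be the restriction of $\mu$ to $B_{3r/2}$. Testing the equation with a cutoff bounds its mass by $C\Lambda$. Interior estimates give

$$
w=W+\Gamma*m,\qquad\|W\|_{C^2(B_{5r/4})}\le C\|W\|_{H^4(B_{5r/4})}\le C\Lambda.
$$

At a point $x\in F\cap B_{9r/8}$, the centered second differences of $w$ are nonnegative. Since $-\Gamma$ is convex in $B_{\rho_0}$, Fatou's lemma gives $M*m(x)\le D^2W(x)$. By (6), $k*m(x)\le C\Lambda$.

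By (7), this bound extends to the points of $B_r$ within distance $r/8$ of $\operatorname{supp}m$. At the other points of $B_r$ it is immediate. Thus $D^2w=D^2W-M*m$ is bounded in $B_r$. The averages of $k$ over balls are bounded by its value at the center, so dominated convergence shows that this formula is the limit of the averages at every point. ■

**Lemma 2** *We have $w\in H^3_{loc}(\Omega)$ and $\mu\in H^{-1}(\Omega)$. For every ball $B=B_r\Subset\Omega$ and every $\psi\in H^1_0(B)$,*

$$
\int\psi^2d\mu\le C\Big(\sup_B|\Delta w|+r^{2-n/2}\|g\|_{L^2(B)}\Big)\int|\nabla\psi|^2, \tag{9}
$$

$$
\int\psi^2|D^3w|^2\le C_B\int|\nabla\psi|^2. \tag{10}
$$

*The constant in (9) depends only on $n$.*

*Proof.* Solve $\Delta G=g$ in $H_0^1(B)$ and put $U=\Delta w+G$. Then $\Delta U=\mu$, and $\Lambda=\sup_B|U|$ is bounded by the factor in (9).

Let $\psi\in C_c^\infty(B)$. Caccioppoli's inequality for the nonnegative subharmonic function $U+\Lambda$ gives $\int\psi^2|\nabla U|^2\le16\Lambda^2\int|\nabla\psi|^2$. Then

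$$
\int\psi^2d\mu=-2\int\psi\,\nabla\psi\cdot\nabla U\le8\Lambda\int|\nabla\psi|^2,
$$

which proves (9). Also $\Delta w\in H^1_{loc}$, hence $w\in H^3_{loc}$ and $\mu\in H^{-1}$.

Since $\nabla G\in L^6$, inequality (10) holds with $\nabla\Delta w$ in place of $D^3w$. For $v=\partial_iw$ we have

$$
\int\psi^2\big(|D^2v|^2-(\Delta v)^2\big)=-2\int\psi\,\nabla\psi\cdot(D^2v\,\nabla v-\Delta v\,\nabla v).
$$

As $\nabla v$ is bounded, Young's inequality gives (10). Both inequalities extend to $H_0^1(B)$ by density. ■

**Lemma 3**

*(a) The set $R=\{x\in F:\operatorname{rank}D^2w(x)\ge2\}$ is polar, and $D^2w$ is continuous at every point of $F\setminus R$.*

*(b) Let $g_j\to g$ in $L^2$ and $\gamma_j\to0$, $\gamma_j\ge0$. Put $w_j=\delta-\mathcal P_{\gamma_j}g_j$. Then $\mu_j\to\mu$ strongly in $H^{-1}(\Omega)$, and $w_j\to w$ strongly in $H^3_{loc}(\Omega)$.*

*Proof.* The components of $\nabla w$ belong to $H^2_{loc}$ and vanish on $F$. By (P3), $R$ is polar.

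Fix $x_0\in F$ and $\epsilon>0$. Let $0\le\theta\le1$ be a cutoff supported in $B_{2r}(x_0)$ and equal to one on $B_r(x_0)$. Write

$$
D^2w_j=H_j-M*(\theta\mu_j),\qquad D^2w=H-M*(\theta\mu). \tag{11}
$$

Interior $H^4$ estimates show that $H_j$ and $H$ are continuous near $x_0$, and that $H_j\to H$ uniformly there. Moreover $M*(\theta\mu)(x_0)\to0$ as $r\to0$. We can therefore choose small $r>s>0$ such that $H$, and $H_j$ for large $j$, are within $\epsilon$ of $D^2w(x_0)$ on $\overline B_s(x_0)$.

Let $\tau(x_0)$ be the least trace of $D^2w(x_0)$ over subspaces of dimension $n-1$. The function $\tau$ is bounded on $F$ and vanishes on $F\setminus R$.

(a) Let $x_0\in S\setminus R$. On $S\cap\overline B_s(x_0)$ we have $M*(\theta\mu)\le H$, so $k*(\theta\mu)\le C\epsilon$ by (6). By (7), the same bound holds throughout $B_{s/2}(x_0)$. Now (11) proves continuity at $x_0$. Outside $S$, continuity follows from $w\in H^4_{loc}(\Omega\setminus S)$.

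(b) For $0\le\psi\in C_c^\infty(\Omega)$ and $\xi\in\mathbb R^n$,

$$
\liminf_j\int\psi\,\partial_{\xi\xi}w_j\,d\mu_j\ge0. \tag{12}
$$

If $\gamma_j=0$, the integral is nonnegative by Lemma 1. If $\gamma_j>0$, it equals

$$
\frac1{\gamma_j}\int_{\{w_j<0\}}\psi\,(\partial_\xi w_j)^2-\frac1{2\gamma_j}\int\partial_{\xi\xi}\psi\,(w_j^-)^2,
$$

and the last term tends to zero by Proposition 1.

Combining (6), (11) and (12), we obtain for $0\le\psi\in C_c^\infty(B_s(x_0))$

$$
\limsup_j\int\psi\;k*(\theta\mu_j)\,d\mu_j\le C(\tau(x_0)+\epsilon)\int\psi\,d\mu .
$$

Since $\mu(R)=0$, there is a compact $K\subset F\setminus R$ with $\mu(F\setminus K)\le\epsilon$. Cover $K$ by finitely many such balls centered in $K$. Cover the rest of $F$ by finitely many that do not meet $K$. A partition of unity then gives, for small $\rho$,

$$
\limsup_j\iint_{|x-x'|<\rho}k(x-x')\,d\mu_j(x)\,d\mu_j(x')\le C\epsilon.
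$$

The Green function of $\Omega$ is continuous off the diagonal and bounded by $Ck$ near it. Therefore $\limsup_j\|\mu_j\|_{H^{-1}}\le\|\mu\|_{H^{-1}}$. Together with weak convergence, this gives strong convergence. Interior regularity for $\Delta^2(w_j-w)$ finishes the proof. ■

The sign condition enters through the next lemma only. We use it in the form

**(G)** Each point of $Z$ has a neighborhood in which $g$ lies a.e. between two positive constants.

At a stationary point $g=y_d-N(\bar y)$. By Lemma 3(a), $N(\bar y)(x)\to\delta^*$ as $x$ tends to a point of $Z$. Hence (H) implies (G).

**Lemma 4** *Under* (G), *every $z\in\mathcal H$ satisfies $\nabla z=0$ q.e. on $Z$.*

*Proof.* Take a point of $Z$ as the origin, and put

$$
A(r)=\int_0^rs^{1-n}\mu(B_s)\,ds.
$$

This is finite, because the potential of $\mu$ is bounded. Since $\Delta w(0)=0$ and $g\ge c>0$, the mean of $\Delta w$ on $\partial B_r$ is at most $CA(r)-cr^2$. Since $w(0)=0$, the mean of $w$ on $\partial B_r$ is at most $Cr^2A(r)-cr^4$. As $w\ge0$, these bounds and (8) give, for small $r$,

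$$
A(r)\ge cr^2,\qquad\sup_{B_{2r}}|D^2w|+r^2\le CA(4r). \tag{13}
$$

Consider the finite measure

$$
\lambda=\frac{|\nabla z|^2}{\Delta w}\,\mu+|D^2z|^2\,dx .
$$

Outside a polar set of origins, $\lambda$ satisfies (P1) and the averages $p_r$ of $\nabla z$ on $B_{2r}$ converge to $\nabla z(0)$. Suppose that this limit is not zero.

Apply (9) to $\nabla z-p_r$ multiplied by a cutoff, and use Poincaré's inequality and (13):

$$
|p_r|^2\mu(B_r)\le2\int_{B_r}|\nabla z|^2d\mu+2\int_{B_r}|\nabla z-p_r|^2d\mu\le CA(4r)\,\lambda(B_{2r}).
$$

Since $A$ is nondecreasing, integration yields

$$
A(r)\le CA(4r)\int_0^rs^{1-n}\lambda(B_{2s})\,ds .
$$

Thus $A(r)/A(4r)\to0$, and $A$ decays faster than every power of $r$. This contradicts (13). ■

For $\Psi\in C_c^\infty(\Omega)^n$, the function $\Psi\cdot\nabla w$ belongs to $\mathcal H$ and vanishes on $F$. Its gradient there is $D^2w\,\Psi$.

Let $z\in\mathcal H$. At $\mu$-almost every point outside $Z$, we have $D^2w=\Delta w\;e\otimes e$ for a unit vector $e$, and $\nabla z$ is parallel to $e$ by (P3). At $\mu$-almost every point of $Z$ we have $\nabla z=0$. Consequently

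$$
q(z,\Psi\cdot\nabla w)=\int\Psi\cdot\nabla z\,d\mu. \tag{14}
$$

**Lemma 5** *Assume* (G), *and let $E$ be $S$ or $F$. Every $z\in\mathcal H$ that vanishes on $E$ is a limit in $\mathcal H$ of functions*

$$
\Psi\cdot\nabla w+\zeta,\qquad\Psi\in C_c^\infty(\Omega)^n,\quad\zeta\in X,\quad\zeta=0\text{ near }E.
$$

*If $z\le0$ on $F$, one can take $\zeta\le0$ on $F$.*

*Proof. Step 1: localization.* We may assume that $z$ has compact support. Let $O$ be the set of points of $F$ near which $\partial_{ee}w\ge c$ for some unit vector $e$ and some $c>0$. It is open in $F$. By Lemma 3(a), it contains all the points where $D^2w$ has rank one.

Thus $L=E\setminus O$ is a compact subset of $Z\cup R$. By Lemma 4, $\nabla z=0$ q.e. on $L$. Apply (P4), with compact sets that exhaust $E\setminus L$. We get cutoffs $\eta_i$ vanishing near $L$ such that $\eta_iz\to z$ in $X$. Since $z=0$ on $S$, dominated convergence gives

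$$
q(z-\eta_iz,z-\eta_iz)=\int(1-\eta_i)^2\frac{|\nabla z|^2}{\Delta w}\,d\mu\to0.
$$

By a nonnegative partition of unity, it remains to treat a function supported in a small neighborhood of a point $x_0\in E\cap O$. These operations preserve the sign of $z$. In that neighborhood $\Delta w\ge c$ on $F$. By (9), approximation in $X$ with supports in the neighborhood is therefore enough.

*Step 2: flattening.* Choose coordinates $x=(x',x_n)$ in which $\partial_{nn}w\ge c$ on a cube around $x_0$. Define

$$
T(x)=(x',\partial_nw(x)).
$$

This map is bi-Lipschitz on the cube and sends $F$ into the plane $\{\hat x_n=0\}$. By (10), the entries of $DT$ and of $(DT)^{-1}$ are multipliers of $H^1$. Since

$$
\nabla(\hat z\circ T)=DT^{\top}(\nabla\hat z)\circ T,
$$

composition with $T$ preserves $H^2$ in both directions, with equivalent norms, for functions supported near $x_0$. Changes of variables of this kind are studied in [19].

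We may assume that $\hat z=z\circ T^{-1}$ is supported in a box that is symmetric about the plane and whose closure lies in the image of the cube. Split $\hat z$ into its odd and even parts in $\hat x_n$.

*Step 3: the odd part.* By mollification, it is a limit in $H^2$ of functions $\hat x_n\hat\psi$, with $\hat\psi$ smooth and supported in the box. Their pullbacks are $(\hat\psi\circ T)\,\partial_nw$. As $H^2$ is an algebra, we can approximate $\hat\psi\circ T$ by smooth functions. This gives terms of the form $\Psi\cdot\nabla w$.

*Step 4: the even part.* This part, $\hat z_e$, equals $\hat z$ on the plane, and its normal derivative vanishes there. Both $\hat z_e$ and $\hat x_n$ vanish on $T(E)$. By (P3), the tangential gradient of $\hat z_e$ also vanishes q.e. on $T(E)$.

By (P4), $\hat z_e$ is a limit in $H^2$ of functions $\hat\eta\hat z_e$, where $0\le\hat\eta\le1$ and $\hat\eta$ vanishes near the part of $T(E)$ in the closed box. Their pullbacks vanish near $E$ and equal $(\hat\eta\circ T)z$ on $F$. ■

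## 5 Linearization of the optimality system

Let $g_j\to g$ in $L^2$, and let $\ell_j\rightharpoonup\ell$ in $L^2$, so that $\ell_j\to\ell$ in $X^*$. We consider two kinds of sequences in $X$.

**(S)** Secants: $z_j=t_j^{-1}\big(\mathcal P(g_j+t_j\ell_j)-\mathcal Pg_j\big)$, with $t_j\searrow0$.

**(T)** Penalized tangents: $z_j=D_{\gamma_j,g_j}\ell_j$, with $\gamma_j\searrow0$. Here $z=D_{\gamma,g}\ell$ is the solution of

$$
a(z,\zeta)+\frac1\gamma\int_{\{\mathcal P_\gamma g>\delta\}}z\zeta=(\ell,\zeta)\qquad\forall\zeta\in X.
$$

Both sequences are bounded. Put $\mathcal C=\{z\in\mathcal H:z\le0\text{ on }F\}$.

**Proposition 2** *Assume* (G) *at $g$. Let $z_j$ be of type* (S) *or* (T), *and let $z_j\rightharpoonup z$ in $X$. Then $z\in\mathcal H$, and*

$$
\limsup_ja(z_j,z_j)+q(z,z)\le(\ell,z), \tag{15}
$$

$$
b(z,\zeta)=(\ell,\zeta)\quad\text{for all }\zeta\in\mathcal H\text{ that vanish on }F. \tag{16}
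$$

*In case* (S) *with $g_j=g$, we also have*

$$
z\in\mathcal C,\qquad b(z,\zeta)\ge(\ell,\zeta)\quad\forall\zeta\in\mathcal C. \tag{17}
$$

*Proof.* Put $\sigma_j=\ell_j-a(z_j,\cdot)$. It converges weakly in $X^*$ to $\sigma=\ell-a(z,\cdot)$. We claim that $z=0$ on $S$ and that, for every $\Psi\in C_c^\infty(\Omega)^n$,

$$
\langle\sigma,\Psi\cdot\nabla w\rangle=\int\Psi\cdot\nabla z\,d\mu, \tag{18}
$$

$$
\liminf_j\langle\sigma_j,z_j\rangle\ge\int\big(2\Psi\cdot\nabla z-D^2w\,\Psi\cdot\Psi\big)\,d\mu. \tag{19}
$$

Every passage to the limit below pairs a weakly convergent sequence with one that converges strongly by Lemma 3(b).

*Case* (S). Mark with a prime the objects associated with $g_j+t_j\ell_j$, and write $t=t_j$. Then $w_j=w_j'+tz_j$ and $\sigma_j=(\mu_j'-\mu_j)/t$. Hence

$$
\langle\sigma_j,z_j\rangle=t^{-2}\int w_j\,d\mu_j'+t^{-2}\int w_j'\,d\mu_j. \tag{20}
$$

Both terms are nonnegative and their sum is bounded. Thus $\int|z_j|\,d\mu_j'=O(t)$, and so $z=0$ on $S$.

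The gradient of each solution vanishes on the support of its own multiplier. Therefore

$$
\langle\sigma_j,\Psi\cdot\nabla w_j\rangle=\int\Psi\cdot\nabla z_j\,d\mu_j',
$$

and (18) follows.

For $x\in\operatorname{supp}\mu_j'$, the inequality $w_j(x-t\Psi(x))\ge0$ can be written as

$$
\frac{w_j(x)}{t^2}\ge\frac{z_j(x)-z_j(x-t\Psi)}{t}-\frac{w_j'(x-t\Psi)-w_j'(x)+t\Psi\cdot\nabla w_j'(x)}{t^2}.
$$

By Taylor's formula with integral remainder, the right side is bounded in $H_0^1(\Omega)$ as a function of $x$. It converges weakly to $\Psi\cdot\nabla z-\frac12D^2w\,\Psi\cdot\Psi$. Integration against $\mu_j'$ bounds the lower limit of the first term of (20) by half the right side of (19). Exchanging the two solutions and replacing $\Psi$ by $-\Psi$ gives the other half.

*Case* (T). Let $\chi_j$ be the indicator of $\{w_j<0\}$. Then $\sigma_j=\gamma_j^{-1}\chi_jz_j$ and $\nabla\mu_j=-\gamma_j^{-1}\chi_j\nabla w_j$. By Proposition 1,

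$$
\Big(\int|z_j|\,d\mu_j\Big)^2\le\langle\sigma_j,z_j\rangle\;\gamma_j^{-1}\|w_j^-\|^2\to0,
$$

so $z=0$ on $S$. With $\zeta_j=\Psi\cdot\nabla w_j$, every $\zeta\in X$ satisfies

$$
\gamma_j^{-1}\int\chi_j\,\zeta\,\zeta_j=\int\operatorname{div}(\zeta\Psi)\,d\mu_j .
$$

The choice $\zeta=z_j$ gives (18). The choices $\zeta=z_j$ and $\zeta=\zeta_j$, together with $z_j^2\ge2z_j\zeta_j-\zeta_j^2$, give (19).

*Conclusion.* On $F$ we have $D^2w\le(\Delta w)I$. Smooth fields are dense in $L^2(\mu)$, so the supremum over $\Psi$ in (19) is at least $q(z,z)$. This proves $z\in\mathcal H$ and (15).

By (14) and (18), equation (16) holds for $\zeta=\Psi\cdot\nabla w$. It also holds if $\zeta$ vanishes near $F$, since then $\langle\sigma_j,\zeta\rangle=0$ for large $j$. Lemma 5 with $E=F$ gives (16) in general.

Finally, let $g_j=g$ in case (S). Feasibility gives $z\le0$ on $F$. Let $\zeta$ vanish near $S$ and satisfy $\zeta\le0$ on $F$. Choose $0\le\theta\in C_c^\infty(\Omega\setminus S)$ equal to one on the part of $\operatorname{supp}\zeta$ close to $F$. Then

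$$
\langle\sigma_j,\zeta\rangle\le\Big(\max_{\operatorname{supp}\mu_j'}\zeta^+\Big)\langle\sigma_j,\theta\rangle\to0 .
$$

So (17) holds for this $\zeta$, and Lemma 5 with $E=S$ extends it to $\mathcal C$. ■

Define $D\ell\in\mathcal H$ by $b(D\ell,\zeta)=(\ell,\zeta)$ for all $\zeta\in\mathcal H$. The operator $D$ is bounded from $X^*$ to $X$, and hence compact from $L^2$ to $X$.

**Corollary 2** *Assume* (G) *and $F=S$. Then $\mathcal P:L^2\to X$ is strictly differentiable at $g$, with derivative $D$. Moreover, $D_{\gamma,g'}\to D$ in operator norm as $\gamma\searrow0$ and $g'\to g$ in $L^2$.*

*Proof.* By (16), the only possible weak limit in Proposition 2 is $z=D\ell$. Then $b(z,z)=(\ell,z)$, and (15) shows that the convergence is strong. Also $D\ell_j\to D\ell$. If either assertion failed, a sequence of unit vectors $\ell_j$ and a weakly convergent subsequence would contradict this. ■

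**Proof of Theorem 1.** Put $\bar g=y_d-N(\bar y)$, and suppose first that $F=S$. By Corollary 2 and (4), the map $(\delta,g)\mapsto(\delta,\mathcal G(g))$ is strictly differentiable at $(\delta,\bar g)$. The derivative of $\mathcal G$ in $g$ is

$$
\Lambda=I+N'(\bar y)D,
$$

a compact perturbation of the identity. The map $\ell\mapsto D\ell$ is a bijection from $\ker\Lambda$ onto the kernel of $Q$ in $\mathcal H$, with inverse $z\mapsto-N'(\bar y)z$. Thus $\Lambda$ is invertible exactly when $Q$ is nondegenerate. In that case, the inverse function theorem for strictly differentiable maps [12] and (3) show that $\bar y$ is differentiably stable.

Differentiating (4) gives

$$
z=s\bar y/\delta+D(\dot g-s\bar g/\delta),\qquad\dot g=e-N'(\bar y)z.
$$

We have $\nabla\bar y=0$ on $F$, and $a(\bar y,\zeta)=(\bar g,\zeta)$ for $\zeta\in\mathcal H$. So $z$ satisfies (5), and it is unique by nondegeneracy.

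Conversely, suppose that $\bar y$ is differentiably stable. All the derivatives with respect to the target vanish on $F$, because $y\le\delta$ for perturbations of both signs. If $x_0\in F\setminus S$, take $0\le\psi\in C_c^\infty(\Omega\setminus S)$ with $\psi(x_0)=1$. For $t\ge0$, the state $\bar y-t\psi$ is stationary, with multiplier $\bar\mu$, for the target

$$
y_d-t\nu\Delta^2\psi+N(\bar y-t\psi)-N(\bar y).
$$

Hence $-\psi$ is one of those derivatives, a contradiction. So $F=S$.

Strong regularity and (3) also give $\|g-\bar g\|\le C\|\mathcal G(g)-\mathcal G(\bar g)\|$ near $\bar g$. Therefore $\Lambda$ is injective, and $Q$ is nondegenerate. ■

**Proof of Theorem 3.** Here $N$ is linear and $J''\ge a$, so $Q$ is coercive on $\mathcal H$. Let $Y(s)$ be the solution with bound $1$ and target $sy_d$. Then $Y$ is Lipschitz and

$$
y_\delta=\delta Y(1/\delta),\qquad Y(s)=\mathcal P^1\big(sy_d-NY(s)\big).
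$$

Fix $s=1/\delta$ with $\delta\in I$. The scaling does not change $F,S,q$ or $\mathcal H$.

Apply Proposition 2 to the quotients $z_j=(Y(s\pm t_j)-Y(s))/t_j$, with $\ell_j=\pm y_d-Nz_j$. By (15) and (17), every weak limit minimizes $\frac12Q(z,z)\mp(y_d,z)$ on $\mathcal C$. The minimizer $z^\pm$ is unique and satisfies $Q(z^\pm,z^\pm)=\pm(y_d,z^\pm)$. By (15), the convergence is strong. This proves one-sided differentiability of $y_\delta$, and of $V'$ by Proposition 1(c).

A real function has at most countably many points where both one-sided derivatives exist and differ. Apply this to countably many functionals that separate the points of $X$. It follows that $z^+=-z^-=:z$ except for countably many $\delta\in I$.

In that case $z=0$ on $F$, and $Q(z,\zeta)=(y_d,\zeta)$ for all $\zeta\in\mathcal C$. Every $\zeta\in X$ that vanishes near $S$ is a difference of two elements of $\mathcal C$, as one sees by subtracting a large multiple of a cutoff. By Lemma 5, the equation therefore holds on all of $\mathcal H$.

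Now let $\tilde z$ be a weak limit of secants of $Y$ between two points tending to $s$. By (15) and (16),

$$
Q(\tilde z,\tilde z)\le(y_d,\tilde z)=Q(z,\tilde z),\qquad Q(\tilde z,z)=(y_d,z)=Q(z,z).
$$

Hence $Q(\tilde z-z,\tilde z-z)\le0$ and $\tilde z=z$. Again (15) makes the convergence strong. This is strict differentiability.

The derivative $\dot y=(y_\delta-z)/\delta$ equals one on $F$ and is $Q$-orthogonal to $\mathcal H$. So it attains the stated minimum. Since $\dot y-\chi\in\mathcal H$, Proposition 1(c) gives

$$
V''(\delta)=J''(\dot y,\chi)=Q(\dot y,\chi)=Q(\dot y,\dot y). \qquad ■
$$

## 6 Almost all problems are stable

We first show that the failure of strict complementarity is confined to thin sets. Denote by $\mathrm{ev}_{x_0}\in X^*$ the evaluation at $x_0$.

**Lemma 6** *For every $\rho>0$ there is $\kappa\in(0,\rho)$ with the following property. Let $B_\rho(x_0)\subset\Omega$, and let $\mathcal A(x_0,\rho)$ be the set of $g\in L^2$ whose solution satisfies $\mu(B_\rho(x_0))=0$ and $F\cap\overline B_\kappa(x_0)\ne\emptyset$. If $g,g'\in\mathcal A(x_0,\rho)$ and $t>0$, then*

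$$
\|g'-g-t\,\mathrm{ev}_{x_0}\|_{X^*}>\kappa t .
$$

*Proof.* Suppose not, and put $z=\mathcal Pg'-\mathcal Pg$. Take $\psi\in C_c^\infty(B_\rho(x_0))$ with $\psi(x_0)=1$ and with norm depending only on $\rho$. For small $\kappa$, (1) gives $a(z,\psi)=(g'-g,\psi)\ge t/2$. Hence $\|z\|_X\ge c_\rho t$.

On the other hand, $z\le0$ at some point of $\overline B_\kappa(x_0)$, so $z(x_0)\le C\kappa^{1/2}\|z\|_X$. By (2), $\nu\|z\|_X\le(C\kappa^{1/2}+\kappa)t$. The two bounds are incompatible for small $\kappa$. ■

The sets $\mathcal A(x_0,\rho)$ are closed. Those with rational $x_0$ and $\rho$ cover all the $g$ for which $F\ne S$.

**Proof of Theorem 2.** We use a finite-dimensional reduction, as in Smale's form of Sard's theorem [23]. Let $E_m=\operatorname{span}\{e_1,\dots,e_m\}$, and let $\Pi$ be the $L^2$ projection onto it. The exceptional sets below are continuous images of Borel sets, hence universally measurable. By Fubini's theorem, such a set has probability zero if, for some $m$, it meets every translate of $E_m$ in a Lebesgue null set.

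*Step 1: reduction.* It suffices to consider stationary points in a fixed open ball of $X$. Modify $N$ outside that ball so that it becomes globally Lipschitz. Then $K=N\circ\mathcal P$ satisfies

$$
\|K(g)-K(g')\|\le L\|g-g'\|_{X^*}.
$$

By compactness, $\epsilon_m=\sup\{\|\ell\|_{X^*}:\ell\perp E_m,\ \|\ell\|\le1\}$ tends to zero. Suppose that $L\epsilon_m\le1/2$. For $s\in E_m$ and $\eta\perp E_m$, the contraction principle gives a unique $h(s,\eta)\perp E_m$ with $h+(I-\Pi)K(s+h)=\eta$. It satisfies

$$
\|h(s,\eta)-h(s',\eta')\|\le2L\|s-s'\|_{X^*}+2\|\eta-\eta'\|. \tag{23}
$$

Fix $\eta$, and put $g(s)=s+h(s,\eta)$ and $\Phi(s)=\Pi\mathcal G(g(s))$. The map $\Phi:E_m\to E_m$ is Lipschitz. The solutions of $\mathcal G(g)\in\eta+E_m$ are exactly the $g(s)$, and $\mathcal G(g(s))=\eta+\Phi(s)$.

*Step 2: strict complementarity.* Fix a set $\mathcal A=\mathcal A(x_0,\rho)$. Choose $e$ in the span of the $e_i$ with $\|e-\mathrm{ev}_{x_0}\|_{X^*}\le\kappa/2$. Take $m$ so large that $e\in E_m$ and $2L\epsilon_m\|e\|_{X^*}\le\kappa/2$. By (23),

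$$
\|g(s+te)-g(s)-t\,\mathrm{ev}_{x_0}\|_{X^*}\le\kappa t\qquad(t>0).
$$

By Lemma 6, the closed set $\{s:g(s)\in\mathcal A\}$ has at most one point on each line parallel to $e$. It is therefore null, and so is its image under $\Phi$. Thus $\mathcal G(\mathcal A)$ has probability zero. Almost surely, every stationary point has $F=S$.

*Step 3: nondegeneracy.* Let $\Sigma$ be the set of $g$ for which some $\ell\ne0$ satisfies

$$
\mathcal G(g+t\ell)-\mathcal G(g)=o(t)\quad\text{as }t\searrow0 .
$$

If $g(s)\in\Sigma$, then (23) gives $g(s+t\Pi\ell)=g(s)+t\ell+o(t)$. Hence $\Pi\ell\ne0$ and $\Phi(s+t\Pi\ell)-\Phi(s)=o(t)$. So at $s$ either $\Phi$ is not differentiable or its Jacobian vanishes. By Rademacher's theorem and the area formula, the image of these points is null. Therefore $\mathcal G(\Sigma)$ has probability zero.

If a stationary point satisfies (H) and $F=S$, and $Q$ is degenerate, the proof of Theorem 1 shows that $\bar g\in\Sigma$. Almost surely this does not occur, and Theorem 1 applies.

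*Step 4: uniqueness.* On a line $y_d+te_i$, the optimal cost minus $\frac12\|y_d+te_i\|^2$ is concave in $t$. Each solution $y$ gives the supergradient $-(e_i,y)$. So all solutions have the same value of $(e_i,y)$, except for countably many $t$. Almost surely this holds for every $i$, and the solution is unique. ■

**Proof of Corollary 1.** (a) Solutions for convergent data are bounded. By Proposition 1(b) and comparison with the rescaled limit solution, their limit points are solutions. So if the solution is unique and strongly regular, the solutions for nearby data lie on its Lipschitz branch. They are again unique and strongly regular, which proves openness.

Theorem 2 gives the assertion for almost every target. Density follows by taking the $\xi_i$ uniformly distributed on small intervals. Proposition 1(c) gives the regularity of the cost. Its second derivative in $\delta$ is $J''(\bar y)(z,\chi)=Q(z,\chi)=Q(z,z)$, since $z-\chi\in\mathcal H$.

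(b) Integration by parts gives

$$
(N(y),y)=\|y\|^2+\nu\int y\,\phi(y)\phi'(y)+\nu\int\big(2\phi'(y)+y\phi''(y)\big)|\nabla y|^2\ge0 .
$$

Let $g=\tau(y_d-N(y))$ with $y=\mathcal P_\gamma g$ and $0\le\tau\le1$. Testing (1) with $y$ yields

$$
\nu\|y\|_X\le\|y_d\|_{X^*}. \tag{24}
$$

The map $N\circ\mathcal P$ is compact in $L^2$. By (24), the Leray–Schauder degree of $\mathcal G$ at $y_d$, on a large ball, is one.

The stationary points form a compact set. For almost every target in $\mathcal T$ they are all differentiably stable, hence finite in number. Each has index $\pm1$ because $\Lambda$ is invertible, so their number is odd.

Finally, suppose that all the stationary points for some target are strongly regular. By (24) and Proposition 1(b), those for nearby targets lie on their branches. This proves openness, and density follows as in (a). ■

## 7 Penalization of the state constraint

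The penalized problems reproduce the local structure of $(P_\delta)$, in neighborhoods that do not shrink with $\gamma$.

**Theorem 4** *Let $\bar y$ be a differentiably stable stationary point satisfying* (H). *There are $\gamma_0>0$ and neighborhoods $U\subset X$ of $\bar y$ and $W\subset L^2$ of $y_d$ with the following properties.*

*(a) For $0<\gamma\le\gamma_0$ and every target in $W$, problem $(P_{\delta,\gamma})$ has exactly one stationary point in $U$. It is Lipschitz in the target, with a constant independent of $\gamma$.*

*(b) For the target $y_d$, this point $y_\gamma$ converges to $\bar y$ in $X$. For small $\gamma$ and every $e\in L^2$, the problem*

$$
J''(y_\gamma)(z_\gamma,\zeta)+\frac1\gamma\int_{\{y_\gamma>\delta\}}z_\gamma\zeta=(e,\zeta)\qquad\forall\zeta\in X
$$

*has a unique solution. It converges in $X$ to the solution of (5) with $s=0$, uniformly for $\|e\|\le1$.*

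*Proof.* Along a segment $g_t=g+t\ell$, the curve $y_t=\mathcal P_\gamma g_t$ is Lipschitz in $X$, hence differentiable for almost every $t$. At such a $t$, equation (1) shows that the left and right derivatives of $(y_t-\delta)^+$ agree. Therefore $\dot y_t=0$ a.e. on $\{y_t=\delta\}$, and $\dot y_t=D_{\gamma,g_t}\ell$.

By Theorem 1, $F=S$ and $\Lambda$ is invertible. Integrate in $t$ and use Corollary 2 and the continuity of $N'$. For every $\epsilon>0$, we obtain

$$
\|\mathcal G_\gamma(g')-\mathcal G_\gamma(g)-\Lambda(g'-g)\|\le\epsilon\|g'-g\|
$$

for all small $\gamma$ and all $g,g'$ in a ball around $\bar g$ that does not depend on $\gamma$. Moreover $\mathcal G_\gamma(\bar g)\to y_d$. With $\epsilon\|\Lambda^{-1}\|\le1/2$, the contraction principle and (3) prove (a) and the convergence of $y_\gamma$.

Put $g_\gamma=y_d-N(y_\gamma)$. The linear problem in (b) is equivalent to

$$
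z_\gamma=D_{\gamma,g_\gamma}\ell,\qquad\big(I+N'(y_\gamma)D_{\gamma,g_\gamma}\big)\ell=e .
$$

By Corollary 2, the operator in parentheses converges to $\Lambda$ in norm. This proves (b). ■

**Corollary 3** *Let $t\phi(t)$ be convex. For almost every target in $\mathcal T$, problems $(P_{\delta,\gamma})$ and $(P_\delta)$ have the same finite number of stationary points when $\gamma$ is small.*

*Proof.* By (24) and Proposition 1(b), the stationary points of $(P_{\delta,\gamma})$ approach those of $(P_\delta)$. Apply Theorem 4 at each of the latter. ■

**Remark 1** *The sign condition serves only to prove Lemma 4. Without it, that argument does not exclude active points at which $\delta-\bar y$ vanishes to fourth order and the multiplier is negligible. We do not know whether* (H) *can be removed from Theorem 2. Active control constraints and boundary controls are not covered, because they destroy the biharmonic structure used in Section 4.*
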